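# DIMENSION REDUCTION FOR CONDITIONAL VARIANCE WITH A ROUGH MEAN: THE ROOT-$n$ THRESHOLD AND MINIMAX EXPONENTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The central variance subspace (CVS) is usually estimated from squared residuals, after the conditional mean has been fitted accurately. We determine how smooth the mean has to be. The predictor has fixed dimension $p$ and an unknown density bounded above and below on a known convex body, and the errors have bounded conditional fourth moments. The variance is a function of $k$ indices with Hölder smoothness above $k/2$, and the mean is an $s$-Hölder function of $d$ unknown indices. For $s>d/4$, we estimate a tapered outer product gradient matrix that spans the CVS, without using $s$ or $d$. The estimator is root-$n$ asymptotically normal, with the same limit as if the errors were observed. If the variance has smoothness above one and the squared errors are nondegenerate, a one-step update attains the efficiency bound of the model with unrestricted mean. For $d,k<p$, and under an eigenvalue gap, the root-$n$ rate is uniformly attainable if and only if $s>d/4$. For $s<d/4$, the minimax rate is then $(\log n/n^2)^{2s/(d+4s)}$ when $s\le1$, and $n^{-2(s+1)/(d+4)+o(1)}$ when $s>1$.

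*Key words and phrases:* Asymptotic normality, central variance subspace, heteroscedasticity, minimax rate, outer product gradient, semiparametric efficiency.

## 1. Introduction

In the regression of a response $Y$ on a $p\times1$ predictor $X$, sufficient dimension reduction looks for a few linear combinations of $X$ that determine a feature of the conditional distribution. For the mean $\phi(x)=E(Y|X=x)$, the smallest such collection spans the *central mean subspace* (CMS, Cook and Li (2002)). For the variance $v(x)=\mathrm{Var}(Y|X=x)$, it spans the *central variance subspace* (CVS, Zhu and Zhu (2009)). The error $e=Y-\phi(X)$ is not observed, so the mean is a nuisance in estimating the CVS. This paper determines the cost of that nuisance when $\phi$ is an $s$-Hölder function of $d$ unknown linear combinations of $X$.

Zhu and Zhu (2009) estimate the CMS, its dimension and the mean in turn, and then apply the outer product gradient (OPG) method of Xia, Tong, Li and Zhu (2002) to the squared residuals. Their main result, Theorem 6, is a normal limit for the resulting matrix at the rate $\sqrt n h_w$, where $h_w\to0$ is a bandwidth. Their conditions require a twice differentiable predictor density and at least $p+4$ derivatives of $\phi$.

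Root-$n$ methods came later. Zhu, Dong and Li (2013) and Lian, Liang and Carroll (2015) treated single-index variances. Luo, Li and Yin (2014) derived the efficiency bound for the CVS, and Ma and Zhu (2019) studied efficient and locally efficient estimation of the CMS and the CVS together. These methods form residuals from a smoothed estimate of $\phi$. The usual justification requires an estimation error of order $o(n^{-1/4})$. By Stone (1982), this is available uniformly only for $s>d/2$, even when the CMS is known.

Without unknown indices, the effect of a rough mean has been studied closely; see Wang, Brown, Cai and Levine (2008), Robins, Li, Tchetgen Tchetgen and van der Vaart (2008), Cai, Levine and Wang (2009), and Shen, Gao, Witten and Han (2020). For a constant variance and $d$ observed predictors with an unknown density, Aronow and Lopatto (2026) showed that the rate is $n^{-1/2}$ for $s\ge d/4$. For smaller $s$, it is $n^{-4s/(d+4s)}$ if $s\le1$ and $n^{-2(s+1)/(d+4)+o(1)}$ if $s>1$. The last upper bound was also obtained by Dobriban, Mukherjee, Robins and Wang (2026). These estimators compare observations that are close in the coordinates on which the mean depends. In our problem those coordinates are unknown and need not be consistently estimable. Moreover, two observations that are close in them can have quite different variances.

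We therefore do not try to recover the CMS. For each candidate projection we construct a statistic whose target is the same for all candidates and whose bias is nonnegative. Minimizing over the candidates then controls the bias, whether or not the minimizer is near the CMS.

Section 2 introduces a tapered OPG matrix that spans the CVS. In Section 3 we construct substitutes for the squared errors, valid for every $s>d/4$. Section 4.1 gives root-$n$ asymptotic normality, and Section 4.2 gives an estimator that attains the bound of Luo, Li and Yin (2014). Neither needs smoothness of the predictor density or of the third and fourth conditional moments. Section 4.3 shows that, for $d<p$, the root-$n$ rate fails at $s=d/4$, in contrast with the case of observed coordinates. It also gives the minimax exponent for all $s$, and the exact rate for $s<d/4$ with $s\le1$. Examples are in Section 5.

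Throughout, $p$ is fixed, the predictor density is bounded above and below on a known convex body, the conditional fourth moments are bounded, and the variance link has smoothness above half its dimension. The estimators search over large finite sets and are meant to establish what is attainable, rather than for routine computation. The conditions are listed in Appendix A, and the proofs are in Appendix B.

## 2. A Candidate Matrix for the CVS

Let $\mathcal T$, the support of $X$, be a compact convex subset of the unit ball with the origin in its interior. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_r$ for the $\ell_r$ norm, and $\|\cdot\|$ for the operator norm. The data $(X_i,Y_i)$, $i\le n$, are i.i.d., and $P_n$ and $P$ denote sample and population averages. Positive constants $c,C$ may change from line to line. They do not depend on $n$ or on the particular distribution satisfying the stated conditions.

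**Definition 2.1.** The class $\mathcal R(d,s,L)$ consists of the functions $x\mapsto m(\beta^Tx)$ on $\mathcal T$, where $\beta$ is $p\times d$, $\beta^T\beta=I_d$, and $m:\mathbb R^d\to\mathbb R$ has the following properties. Its derivatives of orders $0,\ldots,\lceil s\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

We assume that $\phi\in\mathcal R(d,s,L)$ and $v\in\mathcal R(k,t,L)$, with $t>k/2$. The CVS is the smallest subspace $\mathrm{span}(\alpha)$ such that $v$ is a function of $\alpha^Tx$. Let $d_V$ be its dimension and $\Pi$ the orthogonal projection onto it.

Fix $w\in C^\infty(\mathbb R^p)$ that is positive in the interior of $\mathcal T$ and zero elsewhere. Fix also $a\ge0$ such that

$$a+t>p/2+2. \tag{2.1}$$

The choice $a=p/2+2$ always qualifies. The functions $\varphi_\ell(x)=(2\pi)^{-p/2}(\cos\ell^Tx+\sin\ell^Tx)$, $\ell\in\mathbb Z^p$, form an orthonormal basis of $L^2([-\pi,\pi]^p)$. With $\langle\ell\rangle=1+|\ell|$, put

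$$\psi_\ell=\langle\ell\rangle^{-a}w\varphi_\ell,\qquad b_\ell=-\int_{\mathcal T} v\,\nabla\psi_\ell\,dx,\qquad \Delta=\sum_{\ell}b_\ell b_\ell^T .$$

**Theorem 1.** *Under condition* C4, *the series converges, and the CVS exists and equals the column space of $\Delta$. If $a=0$, then $\Delta=\int w^2\,\nabla v\nabla v^T\,dx$.*

**Remark 1.** Thus $\Delta$ is an OPG matrix that is tapered at the boundary and, when $a>0$, damped at high frequencies. Related integrated gradients were used by Zhu and Zeng (2006), Delyon and Portier (2013), and Yuan, Xu, Kpotufe and Hsu (2023). Some modification of the matrix $\Delta_e=E\{\nabla v(X)\nabla v(X)^T\}$ of Zhu and Zhu (2009) is necessary: Section 5.2 shows that $\Delta_e$ cannot be estimated uniformly at the root-$n$ rate, even when the mean is known.

## 3. Removal of the Conditional Mean

Put $\tau=(\log n)^{-4}$ and $K=\lceil(\log n)^6\rceil$. For each $j\le p$, take a minimal $n^{-2}$-net of the $p\times j$ matrices with orthonormal columns. Let $\mathcal B$ be the union of these nets, so that $\log|\mathcal B|\le C\log n$.

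### 3.1. Blocks with small leverage

Let $B\in\mathcal B$ have $j$ columns, and let $\Phi_i$ be the vector of monomials in $B^TX_i$ of degree at most $\lfloor j/4\rfloor$. For a set $S$ of indices, define

$$V_S=n^{-1}I+\sum_{i\in S}\Phi_i\Phi_i^T,\qquad \Lambda_S=(\Phi_i^TV_S^{-1}\Phi_l)_{i,l\in S}.$$

Start with the pool $\{1,\ldots,n\}$, and repeat the following steps while it has at least $K$ members.

1. Let $S$ be a set of $K$ members of the pool for which $\{B^TX_i:i\in S\}$ has the smallest diameter.
2. While some $(\Lambda_S)_{ii}$ exceeds $\tau$, delete one such $i$ from $S$ and recompute $\Lambda_S$.
3. Declare the remaining set $S$ a block and remove it from the pool. The deleted indices stay in the pool.

For large $n$, Step 2 never empties $S$, as shown in Appendix B. Let $M_B$ be the block diagonal $n\times n$ matrix that equals $I-\Lambda_S$ on each block and the identity on the indices left over.

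### 3.2. Selection of the projection

Write $\mathbf Y=(Y_1,\ldots,Y_n)^T$, and let $\circ$ denote the entrywise product. Define

$$Z(B)=(M_B\circ M_B)^{-1}\{(M_B\mathbf Y)\circ(M_B\mathbf Y)\},\qquad \hat B=\arg\min_{B\in\mathcal B}\sum_{i=1}^nZ_i(B),\qquad Z=Z(\hat B).$$

For a single linear regression, the correction by $(M\circ M)^{-1}$ is due to Hartley, Rao and Kiefer (1969); see also Cattaneo, Jansson and Newey (2018). Here it makes the coefficient of each $e_i^2$ the same for all $B$, so the squared errors cancel when two projections are compared.

**Theorem 2.** *Assume conditions* C2 *and* C3 *with $s>d/4$. For all large $n$, all values of $X_1,\ldots,X_n$ in $\mathcal T$, and all $\gamma\in\mathbb R^n$,*

$$E\Big[\Big\{\frac1n\sum_{i=1}^n\gamma_i(Z_i-e_i^2)\Big\}^2\,\Big|\,X_1,\ldots,X_n\Big]\le\frac{C|\gamma|_\infty^2}{n(\log n)^2}.$$

The construction does not use $s$, $d$ or $L$. The theorem needs neither a predictor density nor any structure on $v$.

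## 4. Estimation of the CVS

### 4.1. Asymptotic normality

Fix $0<\eta\le\min(t-k/2,\,1/2)$ and put $\mathcal V=\bigcup_{j=1}^p\mathcal R(j,\,j/2+\eta,\,1)$. Then $v/C\in\mathcal V$ for a constant $C$.

Let $\theta(g)=\int_{\mathcal T}gv\,dx$. When $\|g\|_\infty=1$, let $\hat\gamma\in\mathbb R^n$ minimize

$$P_n\gamma^2+n\log n\,\sup_{u\in\mathcal V}\Big|P_n(\gamma u)-\int_{\mathcal T} gu\,dx\Big|^2\quad\text{subject to }|\gamma|_\infty\le\sqrt{\log n}, \tag{4.1}$$

where $P_n(\gamma u)=n^{-1}\sum_i\gamma_iu(X_i)$. Set $\hat\theta(g)=P_n(\hat\gamma Z)$, and extend this to all bounded $g$ by scaling. Balancing weights of this kind, and their convergence without smoothness of the density, come from Hirshberg and Wager (2021).

With $\hat\theta$ applied coordinatewise and $R=n^{1/(2p+4)}/\log n$, define

$$\hat b_\ell=-\hat\theta(\nabla\psi_\ell),\qquad \Delta_n=\sum_{|\ell|\le R}\hat b_\ell\hat b_\ell^T .$$

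Let $\hat d_V$ be the number of eigenvalues of $\Delta_n$ above $n^{-1/4}$, and let $\Pi_n$ be the projection onto the corresponding eigenvectors. Write $f$ for the density of $X$, $\Delta^+$ for the Moore–Penrose inverse, and

$$G(x)=-\sum_\ell\{b_\ell\nabla\psi_\ell(x)^T+\nabla\psi_\ell(x)b_\ell^T\}.$$

**Theorem 3.** *Assume conditions* C1–C4 *with $s>d/4$. Then $G$ is bounded and, as $n\to\infty$,*

$$\sqrt n(\Delta_n-\Delta)=\frac1{\sqrt n}\sum_{i=1}^n\{e_i^2-v(X_i)\}\frac{G(X_i)}{f(X_i)}+o_P(1)\xrightarrow{d}H,$$

*where $H$ is a centered Gaussian matrix with the covariance of one summand. Moreover, $\Pr(\hat d_V=d_V)\to1$ and*

$$\sqrt n(\Pi_n-\Pi)\xrightarrow{d}(I-\Pi)H\Delta^++\Delta^+H(I-\Pi).$$

**Remark 2.** The same expansion holds with the true $e_i^2$ in place of $Z_i$. Compared with Theorem 6 of Zhu and Zhu (2009), the rate improves from $\sqrt nh_w$ to $\sqrt n$, the smoothness of the mean drops from $p+4$ to anything above $d/4$, and $f$ may be discontinuous. In exchange, we use $\Delta$ in place of $\Delta_e$, and assume a known convex support and $t>k/2$.

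### 4.2. An efficient estimator

Take $d_V=k$ as given. Suppose the coordinates are ordered so that the CVS is spanned by $\alpha=(I_k,\vartheta^T)^T$, and identify the $(p-k)\times k$ matrix $\vartheta$ with its vectorization. Split $x$ accordingly into $x_{(1)}$ and $x_{(2)}$, and put

$$\kappa(x)=\mathrm{Var}(e^2|X=x),\qquad D(x)=\frac{\partial v(x)}{\partial x_{(1)}}\otimes x_{(2)},$$

$$\bar D=\frac{E(D/\kappa\,|\,\alpha^TX)}{E(1/\kappa\,|\,\alpha^TX)},\qquad \chi=\frac{D-\bar D}{\kappa},\qquad \mathcal I=P(\kappa\chi\chi^T).$$

When the mean is unrestricted, $\chi(X)\{e^2-v(X)\}$ is the efficient score and $\mathcal I$ is the efficient information (Luo, Li and Yin (2014), Theorems 2 and 4).

We split the sample into halves, as in Schick (1986). From the first half, compute a root-$n$ consistent $\tilde\vartheta$ by Theorem 3, and let $\tilde\alpha$ be the corresponding basis. Compute also bounded estimators $\tilde D$ and $\tilde\kappa\ge1/L$ that are consistent in $L^2(P)$; these are constructed in the proof. Let $\tilde{\mathcal V}$ consist of the members of $\mathcal V$ that are functions of $\tilde\alpha^Tx$.

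On the second half, with sample average $P_n'$, compute $Z$ as in Section 3. For each coordinate of $\tilde D$, minimize

$$P_n'\{\tilde\kappa(\gamma-\tilde D/\tilde\kappa)^2\}+n\log n\,\sup_{u\in\tilde{\mathcal V}}|P_n'(\gamma u)|^2\quad\text{subject to }|\gamma|_\infty\le\sqrt{\log n}. \tag{4.2}$$

Collect the minimizers into vector weights $\hat\gamma_i$ and form $\tilde\vartheta+\{P_n'(\hat\gamma\tilde D^T)\}^{-1}P_n'(\hat\gamma Z)$. Exchange the halves, and let $\hat\vartheta$ be the average of the two results.

**Theorem 4.** *Assume conditions* C1–C6 *with $s>d/4$. Then $\mathcal I$ is nonsingular and*

$$\sqrt n(\hat\vartheta-\vartheta)=\frac1{\sqrt n}\sum_{i=1}^n\mathcal I^{-1}\chi(X_i)\{e_i^2-v(X_i)\}+o_P(1)\xrightarrow{d}N(0,\mathcal I^{-1}).$$

**Remark 3.** With skewed errors and $d<p$, the index structure of the mean may carry further information about the CVS. We make no claim about the bound in that smaller model, which is studied by Ma and Zhu (2019).

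### 4.3. The threshold and the minimax rates

Let $\mathcal P$ be the set of distributions satisfying C1–C5, and put

$$\mathfrak R_n=\inf_{\hat\Pi}\sup_{\mathcal P}\{E\|\hat\Pi-\Pi\|^2\}^{1/2},$$

where the infimum is over all estimators.

**Theorem 5.** *Let $1\le d<p$, $1\le k<p$, $s>0$ and $t>k/2$, and let $L$ be a sufficiently large constant. The following hold for all large $n$.*

(a) *If $s>d/4$, then $cn^{-1/2}\le\mathfrak R_n\le Cn^{-1/2}$.*

(b) *If $s=d/4$, then $cn^{-1/2}(\log n)^{1/4}\le\mathfrak R_n\le Cn^{-1/2}(\log n)^{1/2}$.*

(c) *If $s<d/4$ and $s\le1$, then*

$$c\Big(\frac{\log n}{n^2}\Big)^{2s/(d+4s)}\le\mathfrak R_n\le C\Big(\frac{\log n}{n^2}\Big)^{2s/(d+4s)}.$$

(d) *If $1<s<d/4$, then*

$$cn^{-2(s+1)/(d+4)}e^{-C\sqrt{\log n}}\le\mathfrak R_n\le Cn^{-2(s+1)/(d+4)}(\log n)^{2/(d+4)}.$$

*In particular, $\mathfrak R_n=O(n^{-1/2})$ if and only if $s>d/4$.*

The exponents involve neither $p$ nor $k$. The logarithm in the lower bounds of (b) and (c) enters through the unknown orientation of the CMS; see Serdyukova (2026) for the cost of an unknown orientation in pointwise function estimation. The lower bound in (d) is a reduction from the theorem of Aronow and Lopatto (2026), and the other bounds are proved directly. The estimators in (b)–(d) use $s$, $d$ and $L$. We do not close the subpolynomial gaps in (b) and (d).

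## 5. Illustrative Examples

### 5.1. A Lipschitz mean

Take $s=1$ in Theorem 5. The CVS is root-$n$ estimable when the mean has at most three indices, whatever the fixed value of $p$. With three indices, the best uniform rate for the mean itself is only $n^{-1/5}$. With four indices, root-$n$ estimation of the CVS is impossible, and with $d\ge5$ the rate is $(\log n/n^2)^{2/(d+4)}$.

### 5.2. The need for a taper

Given functions $\phi$ and $v$ with $3|\phi|\le v+\phi^2\le9$, the law on $\{-3,0,3\}$ with

$$\Pr(Y=\pm3\,|\,X=x)=\frac{v(x)+\phi(x)^2\pm3\phi(x)}{18} \tag{5.1}$$

has mean $\phi(x)$ and variance $v(x)$. Use this law with $\phi=0$ and $X$ uniform on $\mathcal T=[-c_0,c_0]^p$. Let $t>1$ and $h=n^{-1/(2t+1)}$, and take $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=1$. Compare the variances

$$3+x_1\qquad\text{and}\qquad3+x_1+h^t\zeta\{(x_1-c_0)/h\}.$$

Both satisfy C4 with $k=1$. The $\chi^2$ divergence for one observation is $O(h^{2t+1})=O(1/n)$, so the two samples have total variation distance bounded away from one. The $(1,1)$ entries of the two matrices $\Delta_e$ differ by

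$$E\big[1+h^{t-1}\zeta'\{(X_1^{\,\mathrm{st}}-c_0)/h\}\big]^2-1\ \ge\ h^t/c_0,$$

where $X_1^{\,\mathrm{st}}$ denotes the first coordinate of $X$. Hence $\Delta_e$ cannot be estimated uniformly at a rate faster than $n^{-t/(2t+1)}$.

## Appendix A: Some conditions

The set $\mathcal T$, the taper $w$, and the exponent $a$ satisfying (2.1) are fixed as in Section 2.

(C1) $X$ has a density $f$ on $\mathcal T$ with $1/L\le f\le L$.

(C2) $E(e^4|X=x)\le L$ for $x\in\mathcal T$.

(C3) $\phi\in\mathcal R(d,s,L)$, where $1\le d\le p$ and $s>0$.

(C4) $v\in\mathcal R(k,t,L)$, where $1\le k\le p$ and $t>k/2$.

(C5) $k<p$, and the $k$th largest eigenvalue of $\Delta$ is at least $1/L$. Together with C4, this gives $d_V=k$.

(C6) $t>1$, and $\kappa\ge1/L$ on $\mathcal T$.

## Appendix B: Proofs

Throughout, $n$ is sufficiently large.

### B.1. Proof of Theorem 1

Let $z\in\mathbb R^p$. If $v$ is constant on all segments in $\mathcal T$ parallel to $z$, integration along these segments gives $z^Tb_\ell=0$ for every $\ell$.

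Conversely, suppose $z^Tb_\ell=0$ for every $\ell$. Then $\int v\,\partial_z(wu)=0$ for all trigonometric polynomials $u$. By $C^1$ approximation, this extends to all smooth $u$ with compact support in the interior of $\mathcal T$. Since $w>0$ there, $\partial_zv=0$ in the sense of distributions. By continuity and convexity, $v$ is constant on all segments parallel to $z$. It follows that $v$ is a function of $\alpha^Tx$ exactly when $\mathrm{span}(\alpha)$ contains every $b_\ell$.

The functions $vw$ and $v\nabla w$ extend periodically with bounded $t$-Hölder norm, and hence with bounded Sobolev norm of every order $t'<t$. Since $\nabla\varphi_\ell=\ell\varphi_{-\ell}$, we obtain $\sum_\ell\langle\ell\rangle^{2(a+t'-1)}|b_\ell|^2\le C$. By (2.1) and the Cauchy–Schwarz inequality, there is $\epsilon_0>0$ such that

$$\sum_\ell\langle\ell\rangle^{p+2+\epsilon_0}|b_\ell|^2\le C,\qquad\sum_\ell\langle\ell\rangle|b_\ell|\le C. \tag{B.1}$$

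So the series for $\Delta$ converges, and its column space is the span of the $b_\ell$. If $a=0$, then $t>2$ and $b_\ell=\int\varphi_\ell\,w\nabla v$. Parseval's identity gives the last assertion. ∎

### B.2. Proof of Theorem 2

Condition on the predictors and let $|\gamma|_\infty\le1$. By lowering $s$ and enlarging $L$, we may assume that $d/4<s\le d/4+1/8$. Then $\lceil s\rceil-1=\lfloor d/4\rfloor$ and $1/2<2s/d\le3/4$. Write $\mathbf Y=\boldsymbol\phi+\mathbf e$ and $\mu_B=|M_B\boldsymbol\phi|$.

*Step 1: The blocks are nonempty.* We use a determinant argument familiar from online regression. Deleting $i$ from $S$ multiplies $\det V_S$ by $1-(\Lambda_S)_{ii}<e^{-\tau}$. The matrix $V_S$ has bounded size, and its eigenvalues lie in $[1/n,CK]$. So there are at most $C\tau^{-1}\log n<K$ deletions. Note also that $0\preceq\Lambda_S\preceq I$, so that $\|M_B\|\le1$ and, on every block,

$$\sum_l(\Lambda_S)_{il}^2\le(\Lambda_S)_{ii}\le\tau. \tag{B.2}$$

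*Step 2: One projection has small bias.* Write $\phi(x)=m(\beta^Tx)$ and choose $B_0\in\mathcal B$ within $n^{-2}$ of $\beta$. Since $s>1/4$, we have $|\phi(x)-m(B_0^Tx)|\le Cn^{-1/2}$.

Suppose the pool has $n'\ge K$ members. Dividing $[-1,1]^d$ into $\lfloor(n'/K)^{1/d}\rfloor^d$ equal cubes shows that the next block has projected diameter at most $C(K/n')^{1/d}$. Give the members of this block the ranks $n',n'-1,\ldots$. No rank is used twice during the construction.

On each block, expand $m$ about one of its projected points. The remainder at the point of rank $i$ is at most $C(K/i)^{s/d}$. The vector of values of the Taylor polynomial is $\boldsymbol\Phi z$, where $\boldsymbol\Phi$ has rows $\Phi_i^T$ and $|z|\le C$. Moreover,

$$|(I-\Lambda_S)\boldsymbol\Phi z|^2=n^{-2}|\boldsymbol\Phi V_S^{-1}z|^2\le|z|^2/n.$$

Summing over the blocks and the fewer than $K$ remaining points gives

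$$\mu_{B_0}^2\le C\Big\{1+K+\sum_{i=1}^n(K/i)^{2s/d}\Big\}\le CKn^{1-2s/d}\le C\sqrt n/\log n. \tag{B.3}$$

*Step 3: An identity.* Fix $B$ and write $M=M_B$. By (B.2), the absolute row sums of $M\circ M-I$ are at most $3\tau\le1/3$. Hence $M\circ M$ is invertible, and $\gamma'=(M\circ M)^{-1}\gamma$ satisfies $|\gamma'-\gamma|_\infty\le1/2$.

Put $A=M\,\mathrm{diag}(\gamma')M$. Then $\gamma^TZ(B)=\mathbf Y^TA\mathbf Y$ and $A_{ii}=\gamma_i$, so that

$$\sum_i\gamma_i\{Z_i(B)-e_i^2\}=\boldsymbol\phi^TA\boldsymbol\phi+2z_B^T\mathbf e+U_B,\qquad z_B=A\boldsymbol\phi,\quad U_B=\sum_{i\ne l}A_{il}e_ie_l. \tag{B.4}$$

We have $|\boldsymbol\phi^TA\boldsymbol\phi|\le3\mu_B^2/2$. When $\gamma=\mathbf 1$, we also have $\boldsymbol\phi^TA\boldsymbol\phi\ge\mu_B^2/2$. Expanding $M=I-\Lambda_S$ on each block and using (B.2) gives $\sum_{l\ne i}A_{il}^2\le C\tau$ for every $i$.

*Step 4: The random terms, uniformly in $B$.* We use the decoupling inequality (de la Peña and Giné (1999), Theorem 3.1.1). It bounds the moments of the norm of an off-diagonal double sum, up to a constant, by those obtained when the second argument is replaced by an independent copy. Together with symmetrization, it gives

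$$\big\|\max_B|U_B|\big\|_{L^2}\le C\Big\|\max_B\Big|\sum_{i\ne l}A_{il}e_ie_l'\varepsilon_i\varepsilon_l'\Big|\Big\|_{L^2},$$

where $\mathbf e'$ is an independent copy of $\mathbf e$ and the $\varepsilon_i,\varepsilon_l'$ are independent signs. Given $\mathbf e$ and $\mathbf e'$, two applications of Khintchine's inequality bound the $L^r$ norm of each sum, for $r\ge2$, by

$$r\Big(\sum_{i\ne l}A_{il}^2e_i^2e_l'^2\Big)^{1/2}\le Cr\Big\{\tau\sum_i(e_i^4+e_i'^4)\Big\}^{1/2}.$$

Taking $r=\log|\mathcal B|$ yields $\|\max_B|U_B|\|_{L^2}\le C\sqrt{n\tau}\log n=C\sqrt n/\log n$.

For the linear term, $|z_B|\le3\mu_B/2$. Since $A$ has bounded norm and blocks of size at most $K$, also $|z_B|_\infty\le C\sqrt K$. Hence $|z_B|_4\le CK^{1/4}\mu_B^{1/2}$. Let $W=\max_B|z_B^T\mathbf e|/|z_B|_4$, with $0/0=0$. Symmetrization, Hoeffding's inequality, and $\sum_iz_i^2e_i^2\le|z|_4^2|\mathbf e|_4^2$ give $EW^4\le Cn(\log n)^2$. By Young's inequality,

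$$2|z_B^T\mathbf e|\le\mu_B^2/4+CK^{1/3}W^{4/3}.$$

The $L^2$ norm of the last term is at most $n^{1/3}$ times a power of $\log n$. So there is a random variable $\Xi_\gamma$ such that

$$|2z_B^T\mathbf e+U_B|\le\mu_B^2/4+\Xi_\gamma\ \text{ for all }B,\qquad\|\Xi_\gamma\|_{L^2}\le C\sqrt n/\log n. \tag{B.5}$$

*Step 5: Selection.* Apply (B.4) and (B.5) with $\gamma=\mathbf 1$. The definition of $\hat B$ gives $\mu_{\hat B}^2/4-\Xi_{\mathbf 1}\le7\mu_{B_0}^2/4+\Xi_{\mathbf 1}$. For general $\gamma$, therefore,

$$\Big|\sum_i\gamma_i(Z_i-e_i^2)\Big|\le\tfrac74\mu_{\hat B}^2+\Xi_\gamma\le\tfrac74(7\mu_{B_0}^2+8\Xi_{\mathbf 1})+\Xi_\gamma .$$

Now use (B.3) and (B.5). ∎

### B.3. Two lemmas

The members of $\mathcal V$ are uniformly Hölder with exponent $1/2$. The entropy bound for Hölder balls (van der Vaart and Wellner (1996), Theorem 2.7.1), combined with an $\epsilon^2$-net of index matrices, bounds the covering numbers by

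$$\log N(\epsilon,\mathcal V,\|\cdot\|_\infty)\le C\epsilon^{-\nu},\qquad\nu=2p/(p+2\eta)<2. \tag{B.6}$$

**Lemma 1.** *Let a class $\mathcal U$ satisfy the bound* (B.6), *with $\|u\|_\infty\le\delta\le C$ for $u\in\mathcal U$. Let $\mu_i$ be finitely many independent random signed measures on $\mathcal T$, with bounded total variations $\|\mu_i\|$. For $r\ge2$,*

$$\Big\|\sup_{u\in\mathcal U}\Big|\sum_i(\mu_iu-E\mu_iu)\Big|\Big\|_{L^r}\le C\sqrt r\,\delta^{1-\nu/2}\Big\|\Big(\sum_i\|\mu_i\|^2\Big)^{1/2}\Big\|_{L^r}.$$

*Proof.* Symmetrize. Given the $\mu_i$, the process $\sum_i\varepsilon_i\mu_iu$ is sub-Gaussian for the metric $(\sum_i\|\mu_i\|^2)^{1/2}\|u-u'\|_\infty$. Dudley's inequality bounds the sub-Gaussian norm of its supremum by $C(\sum_i\|\mu_i\|^2)^{1/2}\int_0^\delta\epsilon^{-\nu/2}d\epsilon$. Take $L^r$ norms. ∎

**Lemma 2.** *Assume* C1, *and let $\gamma^0$ be a function with $\|\gamma^0\|_\infty\le C$. There are weights $\gamma^*$, depending on the data only through the predictors, such that*

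$$\max_i|\gamma_i^*-\gamma^0(X_i)|\le n^{-1/8},\qquad E\sup_{u\in\mathcal V}|P_n(\gamma^*u)-P(\gamma^0u)|^2\le Cn^{-1-c}.$$

*Proof.* Let $\delta=n^{-1/(8p)}$, and partition $\mathcal T$ into the Voronoi cells $J$ of a maximal $\delta$-separated subset. Each cell has diameter at most $2\delta$ and, by convexity, $P(J)\ge cn^{-1/8}$. So there are at most $Cn^{1/8}$ cells. Put

$$c_J=\frac{(P_n-P)(\gamma^01_J)}{P(J)},\qquad\gamma^*=\gamma^0-\sum_Jc_J1_J,\qquad\bar u=\sum_J\frac{P(u1_J)}{P(J)}1_J.$$

Then

$$P_n(\gamma^*u)-P(\gamma^0u)=(P_n-P)\{\gamma^0(u-\bar u)\}-\sum_Jc_J(P_n-P)(u1_J).$$

The class of functions $u-\bar u$ satisfies (B.6) and is bounded by $C\delta^{1/2}$. By Lemma 1, the supremum of the first term has $L^2$ norm at most $Cn^{-1/2}\delta^{(2-\nu)/4}$. For the second term, $\|c_J\|_{L^4}\le Cn^{-3/8}$, and Lemma 1 with $r=4$ gives the bound $Cn^{1/8}n^{-3/8}n^{-1/2}=Cn^{-3/4}$.

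Finally, Hoeffding's inequality gives $\Pr(\max_J|c_J|>n^{-1/8})\le Cn^{1/8}e^{-c\sqrt n}$. On this event, replace $\gamma^*$ by $\gamma^0$. ∎

### B.4. Proof of Theorem 3

We first show that

$$E\{\hat\theta(g)-\theta(g)\}^2\le C\|g\|_\infty^2/n \tag{B.7}$$

uniformly, and that, for each fixed distribution and each fixed bounded $g$,

$$nE\big[\hat\theta(g)-\theta(g)-P_n\{(e^2-v)g/f\}\big]^2\to0. \tag{B.8}$$

Let $\|g\|_\infty=1$ and $\gamma^0=g/f$. Comparing $\hat\gamma$ in (4.1) with the weights of Lemma 2 shows that the expected minimum is at most $P(\gamma^0)^2+o(1)$, uniformly. Hence

$$EP_n\hat\gamma^2\le P(\gamma^0)^2+o(1),\qquad E\sup_{u\in\mathcal V}|P_n(\hat\gamma u)-P(\gamma^0u)|^2\le\frac C{n\log n}. \tag{B.9}$$

Every polynomial is a multiple of a member of $\mathcal V$, and polynomials are dense in $L^2(P)$. So (B.9) implies $EP_n(\hat\gamma\gamma^0)\to P(\gamma^0)^2$. Expanding the square gives $EP_n(\hat\gamma-\gamma^0)^2\to0$. Now write

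$$\hat\theta(g)-\theta(g)=P_n\{\hat\gamma(Z-e^2)\}+\{P_n(\hat\gamma v)-P(\gamma^0v)\}+P_n\{\hat\gamma(e^2-v)\}.$$

By Theorem 2 and (B.9), the first two terms have mean square at most $C/(n\log n)$. Given the predictors, the third is a sum of independent centered variables. Its mean square is at most $C/n$, and replacing $\hat\gamma$ by $\gamma^0$ changes it by $o(n^{-1/2})$ in $L^2$. This proves (B.7) and (B.8).

Put $\delta_\ell=\hat b_\ell-b_\ell$. Then

$$\Delta_n-\Delta=\sum_{|\ell|\le R}(\delta_\ell b_\ell^T+b_\ell\delta_\ell^T)+\sum_{|\ell|\le R}\delta_\ell\delta_\ell^T-\sum_{|\ell|>R}b_\ell b_\ell^T .$$

Since $\|\nabla\psi_\ell\|_\infty\le C\langle\ell\rangle^{1-a}$, (B.7) bounds the expected norm of the second sum by $CR^{p+2}/n=o(n^{-1/2})$. By (B.1), the third sum is $O(R^{-p-2-\epsilon_0})=o(n^{-1/2})$.

The $\ell$th term of the first sum, multiplied by $\sqrt n$, has $L^2$ norm at most $C\langle\ell\rangle|b_\ell|$, which is summable. The same bound shows that the series for $G$ converges uniformly. Dominated convergence and (B.8) now give the stated expansion, and the central limit theorem gives the limit.

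By Weyl's inequality, each eigenvalue of $\Delta_n$ is within $O_P(n^{-1/2})$ of the corresponding eigenvalue of $\Delta$. Hence $\hat d_V$ is consistent. The projection onto the leading $d_V$ eigenvectors is differentiable at $\Delta$, with derivative $H\mapsto(I-\Pi)H\Delta^++\Delta^+H(I-\Pi)$. The delta method completes the proof. ∎

### B.5. Proof of Theorem 4

Write $v(x)=\Gamma(\alpha^Tx)$, where $\Gamma$ is $t$-Hölder. The function $\chi$ is bounded, $E(\chi|\alpha^TX)=0$, and $P(\chi D^T)=\mathcal I$.

*Nonsingularity.* Suppose $\mathrm{vec}(A)^T\chi=0$ almost surely. Then $X_{(2)}^TA\nabla\Gamma(\alpha^TX)$ is a function of $\alpha^TX$. Given $\alpha^TX$, the vector $X_{(2)}$ has a density, so $A\nabla\Gamma(\alpha^TX)=0$ almost surely. These gradients span $\mathbb R^k$ because $d_V=k$. Hence $A=0$.

*Initial estimators.* The parameter $\vartheta$ is a smooth function of $\Pi$, so Theorem 3 provides $\tilde\vartheta$. By (B.7) and Parseval's identity, $\sum_{|\ell|\le R}\langle\ell\rangle^a\hat b_\ell\varphi_\ell$ is consistent for $w\nabla v$ in $L^2$. Divide by $w$ and clip each coordinate to $[-pL,pL]$. The result converges in measure and is bounded, which gives $\tilde D$.

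Nearest neighbor regression is $L^1$ consistent for every integrable response (Stone (1977)). Apply it to $Y,\ldots,Y^4$, substitute into the polynomial that expresses $\kappa$ in these conditional moments, and clip to $[1/L,L]$. This gives $\tilde\kappa$.

*Convergence of the weights.* We treat one coordinate at a time. Given the first half, let $\gamma^0=\chi-E(\chi|\tilde\alpha^TX)$. There are orthogonal matrices $O$, tending to $I$ in probability, that map $\mathrm{span}(\alpha)$ onto $\mathrm{span}(\tilde\alpha)$. The function $\chi f$, extended by zero, integrates to zero against every bounded function of $\alpha^Tx$. A change of variables and the continuity of rotations in $L^1$ therefore give

$$P\big|E(\chi|\tilde\alpha^TX)\big|\le\int|(\chi f)(Ox)-(\chi f)(x)|\,dx=o_P(1).$$

By boundedness, $P(\gamma^0-\chi)^2=o_P(1)$. Also $P(\gamma^0u)=0$ for $u\in\tilde{\mathcal V}$.

Comparison with the weights of Lemma 2 shows that the minimum in (4.2) is at most $P_n'\{\tilde\kappa(\chi-\tilde D/\tilde\kappa)^2\}+o_P(1)$. Consequently,

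$$P_n'\hat\gamma^2=O_P(1),\qquad\sup_{u\in\tilde{\mathcal V}}|P_n'(\hat\gamma u)|=o_P(n^{-1/2}). \tag{B.10}$$

Expanding the first term of (4.2) about $\chi$, and using $D-\kappa\chi=\bar D$, also gives

$$P_n'\{\tilde\kappa(\hat\gamma-\chi)^2\}\le2P_n'\{(\hat\gamma-\chi)(\tilde D-\tilde\kappa\chi)\}+o_P(1)=2P_n'\{(\hat\gamma-\chi)\bar D\}+o_P(1).$$

Here $P_n'(\chi\bar D)=o_P(1)$ by the law of large numbers. To treat $P_n'(\hat\gamma\bar D)$, approximate $\bar D$ in $L^2(P)$ by a polynomial in $\alpha^Tx$. The same polynomial in $\tilde\alpha^Tx$ is uniformly within $o_P(1)$ of it, and is an $O_P(1)$ multiple of a member of $\tilde{\mathcal V}$. By (B.10), $P_n'(\hat\gamma\bar D)=o_P(1)$. Hence $P_n'(\hat\gamma-\chi)^2=o_P(1)$.

*The update.* Since $t>1$, uniformly on $\mathcal T$,

$$v(x)=\Gamma(\tilde\alpha^Tx)+D(x)^T(\vartheta-\tilde\vartheta)+o_P(n^{-1/2}).$$

The first term is an $O_P(1)$ multiple of a member of $\tilde{\mathcal V}$. The weights do not depend on the responses in the second half. So Theorem 2, (B.10), and the convergence of the weights give

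$$P_n'(\hat\gamma Z)=P_n'\{\chi(e^2-v)\}+\mathcal I(\vartheta-\tilde\vartheta)+o_P(n^{-1/2}),\qquad P_n'(\hat\gamma\tilde D^T)=\mathcal I+o_P(1).$$

Substitute into the update and average over the two halves. ∎

### B.6. Proof of the upper bounds in Theorem 5

*Step 1: Reduction to linear functionals.* By (B.1) and C5, there is a fixed $R_0$ such that the matrix with columns $b_\ell$, $|\ell|\le R_0$, has $k$th singular value at least $(2L)^{-1/2}$ throughout $\mathcal P$. Replace each $\psi_\ell(x)$ by $\psi_\ell\{(1+\epsilon)x\}$, with a small fixed $\epsilon>0$. The new functions have compact support in the interior of $\mathcal T$. The new columns still lie in the CVS, and the $k$th singular value is still at least $(4L)^{-1/2}$.

By Wedin's perturbation bound, the leading $k$ left singular vectors of an estimate of this matrix estimate $\Pi$ at the rate at which the entries are estimated. Part (a) now follows from (B.7). For (b)–(d), taking positive and negative parts, it suffices to estimate $\theta(g)$ for a fixed $0\le g\le1$ with compact support in the interior of $\mathcal T$.

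Let $s\le d/4$ and $\bar s=\min(s,1)$, and put

$$h=n^{-1/d},\quad q=\Big\lceil\Big(\frac{n^{1-4s/d}}{\log n}\Big)^{1/(d+4\bar s)}\Big\rceil,\quad\rho=\Big(\frac{q^d\log n}n\Big)^{1/2},\quad\varsigma=\frac\rho{\log n}.$$

Then $h^{2s}q^{-2\bar s}\le\rho$ and $\rho\varsigma=q^d/n$. In each of (b)–(d), $\rho$ has the order of the stated upper bound. Since $\theta(g)$ is bounded and an estimator can be clipped, it is enough to achieve error $C\rho$ with probability $1-C/n$.

We use three independent subsamples, numbered $0,1,2$, with independent Poisson$(n/6)$ sizes. Their total size exceeds $n$ with probability at most $e^{-cn}$, which is negligible.

*Step 2: Close pairs.* We adapt the two-scale differences of Aronow and Lopatto (2026) and Dobriban et al. (2026), using two independent corrections as in Newey and Robins (2018).

Let $B$ range over a minimal $n^{-1/\bar s}$-net of the $p\times d$ matrices with orthonormal columns. The net has at most $n^C$ members. Partition $\mathbb R^d$ into cubes $Q$ of side $h$, keep those that meet $B^T\mathrm{supp}(g)$, and divide each into $q^d$ equal cubes $F$. Because $\mathrm{supp}(g)$ is interior, the density of $B^TX$ lies between two positive constants on the retained cubes.

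In the unit cube, choose nodes for unique interpolation by polynomials of degree at most $\lceil s\rceil-1$. Surround them by disjoint balls, so small that the Lagrange polynomials have uniformly bounded coefficients when each node moves within its ball. Copy these balls into each $Q$ by scaling.

Locate each observation by $B^TX$. Call $Q$ *active* if both of the following hold:

- It contains exactly two observations of subsample 0, say $(X_Q,Y_Q)$ and $(X_Q',Y_Q')$, and they lie in the same $F$.
- Each of its balls contains an observation of subsample 1 and one of subsample 2.

For an active $Q$ and $j=1,2$, choose at random one observation of subsample $j$ from each ball, and let $m_j$ interpolate their responses. Put

$$W_{Q,j}=Y_Q-Y_Q'-m_j(B^TX_Q)+m_j(B^TX_Q'),\qquad Z_Q=W_{Q,1}W_{Q,2}.$$

Let $\mathcal G_B$ be generated by the predictors of subsample 0 and the occupancy indicators of the balls. Given $\mathcal G_B$, the $Z_Q$ are independent. The polynomials $m_1$ and $m_2$ are then i.i.d. and independent of $(Y_Q,Y_Q')$. Hence, with $\delta_Q=E(W_{Q,1}|\mathcal G_B)$,

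$$E(Z_Q|\mathcal G_B)=v(X_Q)+v(X_Q')+\delta_Q^2,\qquad E(Z_Q^2|\mathcal G_B)\le C. \tag{B.11}$$

Write $\phi(x)=m(\beta^Tx)$ and let $B_0$ be the net point nearest $\beta$. Then $|\phi(x)-m(B_0^Tx)|\le C/n$. If $s\le1$, the $m_j$ are constant and $|\delta_Q|\le C(h/q)^s+C/n$ for $B=B_0$. If $s>1$, interpolation reproduces the Taylor polynomial of $m$ on $Q$. The remainder and its interpolant both have gradient $O(h^{s-1})$, so $|\delta_Q|\le Ch^s/q+C/n$. In both cases,

$$\delta_Q^2\le C\rho\qquad\text{for }B=B_0. \tag{B.12}$$

*Step 3: Weights.* Call $B$ *admissible* if there are weights $\gamma_Q\ge0$ on its active cubes such that

$$\sum_Q\gamma_Q^2\le C_1\rho\varsigma,\qquad\sup_{u\in\mathcal V}\Big|\sum_Q\gamma_Q\{u(X_Q)+u(X_Q')\}-\int gu\Big|\le C_1\rho. \tag{B.13}$$

In that case we use the solution of least Euclidean norm, which is $\mathcal G_B$-measurable. We show that, for a large constant $C_1$, $B_0$ is admissible with probability at least $1-2/n$.

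Let $S_F=\{x\in\mathcal T:B_0^Tx\in F\}$ and $g_F=\int_{S_F}g$. Let $\pi_F$ be the probability that the cube containing $F$ is active with its pair in $F$. The Poisson means of the cube and of its balls lie between positive constants, so $\pi_F\ge cn^2P(S_F)^2$. On this event the pair is an i.i.d. sample from $f/P(S_F)$ on $S_F$, and we put

$$\gamma_Q^0=\frac{P(S_F)^2}{2\pi_Fg_F}\cdot\frac{g(X_Q)g(X_Q')}{f(X_Q)f(X_Q')}.$$

Put $\gamma_Q^0=0$ if $Q$ is inactive or $g_F=0$. There are at most $Cnq^d$ cubes $F$, and $\int_{S_F}g^2/f\le Lg_F$. Direct integration therefore gives

$$E\sum_Q\gamma_Q^0\{u(X_Q)+u(X_Q')\}=\int gu,\qquad E\sum_Q(\gamma_Q^0)^2\le C\sum_F\frac{P(S_F)^2}{\pi_F}\le C\rho\varsigma .$$

Let $\gamma_Q^*=\min(\gamma_Q^0,\varsigma)$. This truncation changes the first expectation by at most $2E\sum_Q(\gamma_Q^0)^2/\varsigma\le C\rho$, uniformly over $\mathcal V$.

The variable $\Sigma=\sum_Q(\gamma_Q^*/\varsigma)^2$ is a sum of independent terms in $[0,1]$, with mean at most $C\log n$. Thus $E\exp(\Sigma)\le n^C$, and for $r=\log n$ we have $\|\sum_Q\gamma_Q^{*2}\|_{L^r}\le C\rho\varsigma$. Apply Lemma 1 to the measures that put mass $\gamma_Q^*$ at each of $X_Q$ and $X_Q'$. It bounds the $L^r$ norm of the supremum in (B.13), at $\gamma^*$, by $C\rho+C(\rho\varsigma\log n)^{1/2}\le C\rho$. Markov's inequality proves the claim.

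*Step 4: Minimization.* For admissible $B$, let $\hat\theta_B$ be the sum of the terms $\gamma_QZ_Q$, each clipped to $[-\varsigma,\varsigma]$. By (B.11) and (B.13), clipping changes the conditional mean by at most $C\rho$, and the conditional variance is at most $C\rho\varsigma$. For $A\ge1$, Bernstein's inequality bounds the conditional probability of a deviation larger than $A\rho$ by $2n^{-cA}$. A union bound shows that, with probability at least $1-1/n$,

$$\Big|\hat\theta_B-\theta(g)-\sum_Q\gamma_Q\delta_Q^2\Big|\le C\rho\qquad\text{for all admissible }B.$$

The sum is nonnegative for every $B$. For $B_0$ it is at most $C\rho$, by (B.12) and by (B.13) with $u=1$. Take the minimum of $\hat\theta_B$ over the admissible $B$, or zero if there is none. This estimator is within $C\rho$ of $\theta(g)$ with probability at least $1-C/n$. ∎

### B.7. Proof of the lower bounds in Theorem 5

Let $\iota_1,\ldots,\iota_p$ be the coordinate vectors, and put $v_0(x)=3+x_1+\sum_{j=2}^kx_j^2$. Its CVS is $\mathrm{span}(\iota_1,\ldots,\iota_k)$. All variances used below differ from $v_0$ by an affine function of $(x_1,x_p)$, and lie in a fixed compact family with $d_V=k$. By Theorem 1 and continuity, they satisfy C4 and C5 when $L$ is large.

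In (a)–(c), $X$ is uniform on $\mathcal T$, the response follows (5.1), and the null model has $\phi=0$ and $v=v_0$. Three-point responses, and bumps whose squares sum to one, are also used by Aronow and Lopatto (2026).

*Part* (a). Compare the null with $\phi=0$ and $v=v_0+n^{-1/2}x_p$. The $\chi^2$ divergence for one observation is $O(1/n)$, and the projections differ by at least $cn^{-1/2}$. Le Cam's two-point bound applies.

*Parts* (b) *and* (c). Put $h=(\log n/n^2)^{1/(d+4s)}$ and $\epsilon=c_0h^s$, with $c_0$ small. Draw an angle $\theta$ uniformly from $\{0,\sqrt h,2\sqrt h,\ldots\}\cap[0,1]$, and let $\beta$ have the columns

$$\beta_1=\iota_p\cos\theta+\iota_1\sin\theta,\qquad\iota_2,\ldots,\iota_d.$$

These are orthonormal because $d<p$. Choose $\zeta\in C_c^\infty((-1,1)^d)$ with $\sum_{j\in\mathbb Z^d}\zeta(u-j)^2=1$. With independent signs $\omega_j$, set

$$\zeta_j(x)=(2+\beta_1^Tx)^{1/2}\zeta(\beta^Tx/h-j),\qquad\phi=\epsilon\sum_j\omega_j\zeta_j,\qquad v=v_0-\epsilon^2(2+\beta_1^Tx),$$

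where only those $\zeta_j$ that do not vanish identically on $\mathcal T$ are kept. These distributions belong to $\mathcal P$. Each CVS contains $\iota_1-\epsilon^2\beta_1$, while the null CVS is orthogonal to $\iota_p$. Since $\cos\theta>1/2$, each projection is at distance at least $c\epsilon^2$ from the null projection. As $\epsilon^2$ has the order claimed in both (b) and (c), it remains to show that the $\chi^2$ divergence of the mixture from the null tends to zero.

We have $v+\phi^2=v_0+\xi$, where $\xi=\epsilon^2\sum_{j\ne l}\omega_j\omega_l\zeta_j\zeta_l$. The likelihood ratio for one observation is

$$1+\phi\,\frac y{v_0}+\xi\,\frac{y^2-v_0}{v_0(9-v_0)}.$$

Under the null, the three terms are orthogonal given $x$. With primes denoting an independent draw of $(\theta,\omega)$, it follows that

$$1+\chi^2=E(1+S)^n\le Ee^{nS},\qquad S=\int\Big\{\frac{\phi\phi'}{v_0}+\frac{\xi\xi'}{v_0(9-v_0)}\Big\}f\,dx.$$

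Only neighboring pairs $\{j,l\}$ contribute to $\xi$. They form a graph of bounded degree, which splits into a bounded number of matchings. Within a matching, the products $\omega_j\omega_l$ are independent signs. Given the angles, $nS$ is therefore a sum of a bounded number of forms $\lambda\varepsilon^TA\varepsilon'$, where $\varepsilon$ and $\varepsilon'$ are independent vectors of independent signs and $0\le\lambda\le Cn\epsilon^2$.

Each entry of $A$ is the integral of a bounded function over the intersection of two slabs in $\mathcal T$. One slab restricts $\beta^Tx$ to a cube of side $2h$, and the other restricts $\beta'^Tx$ in the same way. Each family of slabs has bounded overlap. So the absolute row and column sums of $A$ are at most $Ch^d$, and the sum of all absolute entries is at most $C$.

If $\theta\ne\theta'$, the intersection has volume at most $Ch^{d-1}h^2/|\sin(\theta-\theta')|\le Ch^{d+1/2}$. Hence $\|A\|\le Ch^d$, and the Frobenius norm satisfies

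$$\|A\|_F^2\le Ch^d\ \text{ if }\theta=\theta',\qquad\|A\|_F^2\le Ch^{d+1/2}\ \text{ otherwise}.$$

Replacing the signs by standard normal variables, one vector at a time, shows that

$$E\exp(\lambda\varepsilon^TA\varepsilon')\le\det(I-\lambda^2A^TA)^{-1/2}\le\exp(\lambda^2\|A\|_F^2)\qquad\text{if }\lambda^2\|A\|^2\le1/2.$$

This condition holds, even after $\lambda$ is multiplied by a constant, because $n\epsilon^2h^d\to0$. Combine the forms by Hölder's inequality. Since $n^2\epsilon^4h^d=c_0^4\log n$ and $\Pr(\theta=\theta')\le\sqrt h$,

$$1+\chi^2\le\sqrt h\,n^{Cc_0^4}+\exp(C\sqrt h\log n).$$

The right side tends to one when $c_0$ is small. This proves the lower bounds in (b) and (c).

*Part* (d). We use the following case of Theorem 1.1 of Aronow and Lopatto (2026). Let $s>1$ and $d>4s$. Consider the laws of $(U,W)$ such that:

- $U$ has a density on $[0,1]^d$ with values in $[1/2,2]$;
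- $E(W|U)$ extends to a fixed open neighborhood of the cube with $s$-Hölder norm at most one;
- $\mathrm{Var}(W|U)$ is a constant $V\in[1,2]$, and the conditional fourth central moment is at most 16.

Then the minimax root mean squared error for $V$, from $n$ observations, is at least $cn^{-2(s+1)/(d+4)}e^{-C\sqrt{\log n}}$.

Given $(U,W)$, let the last $d$ coordinates of $X$ be $2U-\mathbf 1$, and let the others be independent and uniform on $[-1,1]$. Keep the observation if $X\in\mathcal T$. With an independent sign $\varepsilon$, put

$$Y=(2+\iota_p^TX)^{1/2}W+v_0(X)^{1/2}\varepsilon .$$

The mean is an $s$-Hölder function of the last $d$ coordinates, and extends to $\mathbb R^d$ after multiplication by a fixed cutoff. The variance is $v_0(x)+V(2+x_p)$. So the retained observations have a law in $\mathcal P$ when $L$ is large.

Their CVS is $\mathrm{span}(\iota_1+V\iota_p,\iota_2,\ldots,\iota_k)$, whose projection $\Pi_V$ satisfies $\|\Pi_V-\Pi_{V'}\|\ge c|V-V'|$. From $Cn$ original observations, at least $n$ are retained with probability $1-e^{-cn}$. Given an estimator $\hat\Pi$, choose $\hat V\in[1,2]$ to minimize $\|\hat\Pi-\Pi_{\hat V}\|$. Then $|\hat V-V|\le C\|\hat\Pi-\Pi_V\|$, and the lower bound in (d) follows. ∎

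## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, version of 7 September 2026.

Cai, T. T., Levine, M. and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *J. Multivariate Anal.* **100**, 126-136.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *J. Amer. Statist. Assoc.* **113**, 1350-1361.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *Ann. Statist.* **30**, 455-474.

de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer, New York.

Delyon, B. and Portier, F. (2013). On the acceleration of some empirical means with application to nonparametric regression. arXiv:1312.4497.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

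Hartley, H. O., Rao, J. N. K. and Kiefer, G. (1969). Variance estimation with one unit per stratum. *J. Amer. Statist. Assoc.* **64**, 841-851.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49**, 3206-3227.

Lian, H., Liang, H. and Carroll, R. J. (2015). Variance function partially linear single-index models. *J. Roy. Statist. Soc. Ser. B* **77**, 171-194.

Luo, W., Li, B. and Yin, X. (2014). On efficient dimension reduction with respect to a statistical functional of interest. *Ann. Statist.* **42**, 382-412.

Ma, Y. and Zhu, L. P. (2019). Semiparametric estimation and inference of variance function with large dimensional covariates. *Statist. Sinica* **29**, 567-588.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335-421.

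Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14**, 1139-1151.

Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589-3618.

Stone, C. J. (1977). Consistent nonparametric regression (with discussion). *Ann. Statist.* **5**, 595-645.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040-1053.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**, 646-664.

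Xia, Y., Tong, H., Li, W. K. and Zhu, L. X. (2002). An adaptive estimation of dimension reduction space. *J. Roy. Statist. Soc. Ser. B* **64**, 363-410.

Yuan, G., Xu, M., Kpotufe, S. and Hsu, D. (2023). Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469.

Zhu, L. P., Dong, Y. and Li, R. (2013). Semiparametric estimation of conditional heteroscedasticity via single-index modeling. *Statist. Sinica* **23**, 1235-1255.

Zhu, L. P. and Zhu, L. X. (2009). Dimension reduction for conditional variance in regressions. *Statist. Sinica* **19**, 869-883.

Zhu, Y. and Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. *J. Amer. Statist. Assoc.* **101**, 1638-1651.
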